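\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\ep{\varepsilon}
\def\wt{\widetilde}
\def\cN{{\cal N}}
\def\cM{{\cal M}}
\def\cH{{\cal H}}
\def\cV{{\cal V}}
\def\cG{{\cal G}}
\def\cZ{{\cal Z}}
\def\bP{{\bf P}}
\def\bE{{\bf E}}

\begin{document}
\centerline{\bf\large A CRITERION FOR LOG-LEVEL COMPARISON}
\centerline{\bf\large OF SMALL BALL PROBABILITIES}
\bigskip

{\it\footnotesize We give a necessary and sufficient condition, in terms of eigenvalue counting functions, for two centered infinite-dimensional Gaussian processes to have the same logarithmic $L_2$-small ball asymptotics. No regularity of the spectra is assumed. We also describe all the spectra for which equivalence of the counting functions suffices, and for these we extend the comparison principle to all symmetric sequence norms. As an example, we treat stationary processes with a continuous, strictly decreasing spectral density that varies regularly with index $-1$.}

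\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Let $X$ be a centered Gaussian random function with paths in a separable space $L_2$, and let its covariance operator have infinitely many positive eigenvalues $\lambda_n$. The Karhunen--Lo\`eve expansion shows that $\|X\|^2$ is distributed as $\sum\lambda_n\xi_n^2$, with independent standard normal $\xi_n$. The logarithmic small ball problem asks for the behavior of
$$\phi(r)=-\ln\bP\Big\{\sum_{n=1}^\infty\lambda_n\xi_n^2\le r\Big\},\qquad r\to0.$$
Unless stated otherwise, $(\lambda_n)$ and $(\wt\lambda_n)$ are positive, non-increasing, summable sequences. A tilde marks the objects built from the second one.

An implicit solution goes back to Sytaya \cite{S}. Later work is surveyed in \cite{NP}. Since eigenvalues are seldom known exactly, one wants to know when they can be replaced by a model sequence. For exact asymptotics the standard tool is the theorem of Li \cite{Li}, sharpened and extended in \cite{GHLT}, \cite{GHT}. At the logarithmic level the question is when
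$$\wt\phi(r)\sim\phi(r),\qquad r\to0.\eqno(1.1)$$
Results for $\wt\lambda_n\sim\lambda_n$, under additional assumptions, were obtained in \cite{NN}, \cite{GL}, \cite{KNN}. Nazarov \cite{Na} proved the following principle, which uses the {\bf counting function} and its primitive,
$$\cN(x)=\#\{n:\lambda_n>x\},\qquad \cM(x)=\int_0^x\cN(t)\,dt.$$

{\bf Proposition 1} \cite[Theorem 1]{Na}. {\it The relation $\wt\cN(x)\sim\cN(x)$, $x\to0$, implies (1.1) provided that}
$$\liminf_{x\to0}\frac{\cM(hx)}{\cM(x)}>1\qquad\mbox{for every }h>1.\eqno(1.2)$$

To our knowledge this is still the most general form of the principle, see \cite[\S5.1]{NP}. Recently Mourtada \cite{Mo} obtained two-sided estimates and a comparison inequality for Gaussian small balls in arbitrary norms, without regularity assumptions. They hold up to universal factors in the radius and in the exponent, so they do not decide whether (1.1) holds.

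We give a criterion for (1.1) which applies to every pair of sequences. Put
$$\cH(x)=\int_x^\infty\cN(t)\,\frac{dt}t,\qquad
\cV(x)=\cH(x)+\frac1{x^2}\int_0^xt\,\cN(t)\,dt.$$
Call a positive random variable $\eta$ {\bf admissible} if $\bE\eta^2<\infty$ and $\ln\bP\{\eta\le t\}\sim\alpha\ln t$ as $t\to0$, for some $\alpha\in(0,\infty)$. For instance, $|\xi_1|^p$ is admissible for each $p>0$.\medskip

{\bf Theorem 1}. {\it For any two positive non-increasing summable sequences the following are equivalent:

{\rm(a)} the relation (1.1) holds;

{\rm(b)} as $x\to0$,
$$\wt\cV(x)\sim\cV(x)\qquad\mbox{and}\qquad
\wt\cM(x)-\cM(x)=o\big(x\cV(x)\big);\eqno(1.3)$$

{\rm(c)} for independent copies $\eta_n$ of any admissible random variable,}
$$\ln\bP\Big\{\sum_{n=1}^\infty\wt\lambda_n\eta_n\le r\Big\}\sim
\ln\bP\Big\{\sum_{n=1}^\infty\lambda_n\eta_n\le r\Big\},\qquad r\to0.\eqno(1.4)$$

The next theorem gives the exact condition that should replace (1.2). Under this condition the criterion reduces to a single relation.\medskip

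{\bf Theorem 2}. {\it For a positive non-increasing summable sequence $(\lambda_n)$ the following are equivalent:

{\rm(i)} $\cM(x)=O(x\cH(x))$ as $x\to0$;

{\rm(ii)} $\phi(r/2)=O(\phi(r))$ as $r\to0$;

{\rm(iii)} for every $(\wt\lambda_n)$, (1.1) holds if and only if $\wt\cH(x)\sim\cH(x)$, $x\to0$;

{\rm(iv)} (1.1) holds for every $(\wt\lambda_n)$ with $\wt\cN(x)\sim\cN(x)$, $x\to0$;

{\rm(v)} (1.1) holds for every $(\wt\lambda_n)$ with $\wt\lambda_n\sim\lambda_n$, $n\to\infty$.

\noindent If {\rm(i)} fails, then there is a sequence for which both $\wt\cN\sim\cN$ and $\wt\lambda_n\sim\lambda_n$, but $\liminf_{r\to0}\wt\phi(r)/\phi(r)=0$.}\medskip

{\bf Remark 1}. Theorem 2 contains Proposition 1, since (1.2) implies (i), see \S3, and $\wt\cN\sim\cN$ implies $\wt\cH\sim\cH$. Neither implication can be reversed, see \S5.\medskip

{\bf Remark 2}. If $\wt\cN\sim\cN$, the first relation in (1.3) is automatic, and the second alone is necessary and sufficient for (1.1). By the last claim of Theorem 2, the second relation cannot be omitted. Nor can the first, as $\lambda_n=e^{-n}$, $\wt\lambda_n=e^{-2n}$ show.\medskip

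The sufficiency in (iii) is not confined to sums. Let $\|\cdot\|_*$ be a {\bf symmetric norm}, that is, a norm on finitely supported sequences which is invariant under permutations and changes of signs. We normalize it by $\|(1,0,\dots)\|_*=1$ and extend it to all sequences by $\|a\|_*=\sup_k\|(a_1,\dots,a_k,0,\dots)\|_*$. For $p>0$ put
$$\Phi(r)=-\ln\bP\big\{\|(\lambda_n|\xi_n|^p)\|_*\le r\big\}.$$
The $\ell_1$-norm with $p=2$ gives $\phi$. The case $p=1$ covers centered Gaussian vectors with independent coordinates in Orlicz, Lorentz and other symmetric sequence spaces.\medskip

{\bf Theorem 3}. {\it Let $(\lambda_n)$ and $(\wt\lambda_n)$ be positive non-increasing sequences tending to zero, not necessarily summable.

{\rm1.} If $\Phi$ is finite and $\Phi(r/2)=O(\Phi(r))$ as $r\to0$, then $\wt\cH(x)\sim\cH(x)$, $x\to0$, implies $\wt\Phi(r)\sim\Phi(r)$, $r\to0$.

{\rm2.} If $(\lambda_n)$ is summable and satisfies {\rm(i)}, then these assumptions on $\Phi$ hold for every symmetric norm and every $p>0$.}\medskip

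Theorems 1, 2 and 3 are proved in \S2, \S3 and \S4, respectively. In \S5 we give examples, including a class of stationary processes for which (i) fails.

\section{Proof of Theorem 1}

Below $C$ and $c$ denote constants, and $A\asymp B$ means that $A/B$ stays between two positive constants. Let $D=t\frac d{dt}$ and
$$\ell(t)=\ln(1+t),\qquad m(t)=\min\{t,1\},\qquad
v(t)=\begin{cases}t^2/2,&t\le1,\\ 1/2+\ln t,&t\ge1.\end{cases}$$
Since $Dv=\min\{t^2,1\}\le2v$, we have
$$v(t)\le v(ct)\le c^2v(t),\qquad c\ge1.\eqno(2.1)$$

Let $\cG$ be the space of continuous functions on $(0,\infty)$ such that, for some real $a,b,c$,
$$g(t)=at+bt^2+o(t^2),\quad t\to0;\qquad g(t)=c\ln t+o(\ln t),\quad t\to\infty.\eqno(2.2)$$
For $g\in\cG$ put $\Sigma_g(x)=\sum_ng(\lambda_n/x)$. With $\ln_+=\max\{\ln,0\}$, the Fubini theorem gives
$$\Sigma_v(x)=\cV(x),\qquad \Sigma_m(x)=\cM(x)/x,\qquad \Sigma_{\ln_+}(x)=\cH(x).$$
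In particular, $\cN\le2\cV$, and $\cV(x)\to\infty$ as $x\to0$. Consider the test functions that do not distinguish our two sequences:
$$\cZ=\big\{g\in\cG:\ \wt\Sigma_g(x)-\Sigma_g(x)=o\big(\cV(x)+\wt\cV(x)\big),\ x\to0\big\}.$$
Condition (1.3) says exactly that $v,m\in\cZ$.

The first lemma is the Tauberian part of the proof. It uses Karamata's idea of polynomial approximation \cite{Ka}. Classical ratio Tauberian theorems (see \cite{Ko} and \cite[\S2.10]{BGT}) need a growth restriction on the functions compared. Here none is needed, because errors are measured by $\cV$, which by (2.1) is always a doubling function.\medskip

{\bf Lemma 1}. {\it If $\ell\in\cZ$, or if $v,m\in\cZ$, then $\cZ=\cG$.}\medskip

{\bf Proof}. The linear space $\cZ$ has three properties.

(Z1) It is invariant under dilations $g(t)\mapsto g(ct)$, $c>0$. This follows from (2.1).

(Z2) If $g\in\cG$, $g_k\in\cZ$ and $\sup|g-g_k|/v\to0$, then $g\in\cZ$. Indeed, $|g-g_k|\le\ep v$ gives $|\Sigma_{g-g_k}|\le\ep\cV$ and $|\wt\Sigma_{g-g_k}|\le\ep\wt\cV$.

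(Z3) If $g\in\cZ$, the function $Dg\in\cG$ is locally Lipschitz, and $|D^2g|\le Cv$ a.e., then $Dg\in\cZ$. This follows from (Z1), (Z2) and the estimate
$$\Big|\frac{g(e^\tau t)-g(t)}\tau-Dg(t)\Big|\le C\tau e^{2\tau}v(t),\qquad\tau>0.$$

Let $\cG_0$ consist of the continuous functions that equal a multiple of $t^2$ near zero and vanish near infinity. If $a=c=0$ in (2.2), then $g/v$ is continuous on $[0,\infty]$ and vanishes at infinity. Such a $g$ is therefore a limit of elements of $\cG_0$ in the sense of (Z2). So it suffices to show that $\cZ$ contains $\cG_0$, together with two functions whose coefficient pairs $(a,c)$ are linearly independent.

Suppose $\ell\in\cZ$. Put $s=D\ell=t/(1+t)$ and $w=\ell-s$. Then $w\asymp v$ and $Dw=s^2\le2v$. Hence, uniformly in $t$, as $\tau\to+0$,
$$\frac{\ell(t)-e^{-\tau}\ell(e^\tau t)}\tau=\frac1\tau\int_0^\tau e^{-y}w(e^yt)\,dy=w(t)+O(\tau v(t)),$$
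and so $w\in\cZ$. Since $D(s^k)=k(s^k-s^{k+1})$, repeated use of (Z3) gives $s^k\in\cZ$ for all $k\ge2$. Any $g\in\cG_0$ has the form $s^2q(s)$ with $q\in C[0,1]$. The Weierstrass theorem and (Z2) now give $\cG_0\subset\cZ$. The pairs $(a,c)$ for $\ell$ and $w$ are $(1,1)$ and $(0,1)$.

Suppose $v,m\in\cZ$. By (Z3) and (Z1), $\min\{t^2,c\}\in\cZ$ for all $c>0$. Thus $\cZ$ contains $q(t^2)$ for every continuous piecewise linear $q$ with finitely many pieces which vanishes at zero and is constant near infinity. Interpolate $g\in\cG_0$ by such functions. The error vanishes outside a fixed compact subset of $(0,\infty)$ and can be made uniformly small. By (Z2), $\cG_0\subset\cZ$. The pairs $(a,c)$ for $m$ and $v$ are $(1,0)$ and $(0,1)$.\hfill$\square$\medskip

We turn to the probabilistic part. Let $\eta$ be admissible and $g(t)=-\ln\bE e^{-t\eta}$. Since $\eta$ is non-degenerate and has finite variance, $g\in C^2[0,\infty)$, $g(0)=0$, $g'>0$ and $g''<0$. The inequalities
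$$e^{-1}\bP\{\eta\le1/t\}\le\bE e^{-t\eta}\le\bP\{\eta\le t^{-1}\ln^2t\}+e^{-\ln^2t}$$
show that $g(t)\sim\alpha\ln t$ as $t\to\infty$. Hence $g\in\cG$, and $d(t):=g(t)-g(t/2)=o(\ln t)$. By concavity, $tg'(t)\le2d(t)$. So the strictly increasing function $g(t)-tg'(t)$ is equivalent to $|g''(0)|t^2/2$ at zero and to $\alpha\ln t$ at infinity. Consequently $g-tg'\asymp v$ on $(0,\infty)$.

Put
$$\Lambda(u)=\sum_ng(u\lambda_n),\qquad K(u)=\Lambda(u)-u\Lambda'(u),\qquad
I(r)=\sup_{u\ge0}\big(\Lambda(u)-ur\big).$$
The series may be differentiated twice termwise. The function $\Lambda'$ decreases continuously to zero, $K$ increases continuously from zero to infinity, and
$$I(\Lambda'(u))=K(u)\asymp\cV(1/u).\eqno(2.3)$$

The next lemma is of a standard kind. For $\eta=\xi_1^2$ it follows from \cite{S}. For other laws see \cite{Lf}, where sharper results are proved under different assumptions. We include a proof for our class.\medskip

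{\bf Lemma 2}. {\it Let $\eta$ be admissible and $S=\sum\lambda_n\eta_n$. Then $-\ln\bP\{S\le r\}\sim I(r)$ as $r\to0$.}\medskip

{\bf Proof}. Under the probability with density $e^{g(t)-t\eta}$, the variable $t\eta$ has variance $t^2|g''(t)|$, and $e^{t\eta/2}$ has mean $e^{d(t)}$. So the event $\{t\eta>2d(t)+y\}$ has probability at most $e^{-y/2}$, whence $t^2|g''(t)|\le8d^2(t)+16$. As $g''$ is bounded on bounded intervals, for each $\ep>0$ we get $t^2|g''|\le C_\ep v+\ep v^2$ on $(0,\infty)$. Summation gives $u^2|\Lambda''(u)|\le C_\ep\cV(1/u)+\ep\cV^2(1/u)$. Therefore
$$u^2\Lambda''(u)=o(K^2(u)),\qquad u\to\infty.\eqno(2.4)$$

The exponential Chebyshev inequality gives $\bP\{S\le r\}\le e^{-I(r)}$. For the opposite bound, fix $\ep>0$ and define $u$ by $K(u)=(1+\ep)I(r)$. Then $u\to\infty$ as $r\to0$. Put $\rho=\Lambda'(u)$. From $I(r)\ge\Lambda(u)-ur=K(u)-u(r-\rho)$ we get $u(r-\rho)\ge\ep I(r)$. Hence
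$$A:=\{u|S-\rho|\le\ep I(r)\}\subset\{S\le r\}.$$
Under the probability $\bf Q$ with density $e^{\Lambda(u)-uS}$, the sum $S$ has mean $\rho$ and variance $|\Lambda''(u)|$. By (2.4), ${\bf Q}(A)\to1$. Finally,
$$\bP(A)\ge e^{u\rho-\ep I(r)-\Lambda(u)}\,{\bf Q}(A)=e^{-(1+2\ep)I(r)}\,{\bf Q}(A),$$
and $\ep$ is arbitrary.\hfill$\square$\medskip

Now we prove the theorem. Let $\Delta=\wt\Lambda-\Lambda$. For small $r$ define $u$ and $\wt u$ by $r=\Lambda'(u)=\wt\Lambda'(\wt u)$. As $r\to0$, each of them tends to infinity and takes all sufficiently large values. Testing the supremum for $\wt I$ at $u$, and the one for $I$ at $\wt u$, we obtain
$$\Delta(u)\le\wt I(r)-I(r)\le\Delta(\wt u),\qquad I(r)=K(u),\qquad\wt I(r)=\wt K(\wt u).\eqno(2.5)$$

(a)$\Rightarrow$(b). Take $\eta=\xi_1^2$, so that $g(t)=\frac12\ell(2t)$. By Lemma 2, $\wt I\sim I$. The two inequalities in (2.5) show that, for any $\ep>0$ and all large $z$,
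$$-\ep\wt K(z)\le\Delta(z)\le\ep K(z).$$
By (2.3), $g\in\cZ$, and hence $\ell\in\cZ$. Lemma 1 gives $v,m\in\cZ$.

(b)$\Rightarrow$(c). By Lemma 1, $g\in\cZ$ for every admissible $\eta$. Since $\wt\cV\sim\cV$, (2.3) shows that $\Delta=o(K)$ and $\Delta=o(\wt K)$. Then (2.5) gives $-\ep I(r)\le\wt I(r)-I(r)\le\ep\wt I(r)$ for any $\ep>0$ and small $r$. Lemma 2 yields (1.4).

(c)$\Rightarrow$(a) is the case $\eta=\xi_1^2$.\hfill$\square$

\section{Proof of Theorem 2}

In this section $\Lambda$, $K$ and $I$ correspond to $\eta=\xi_1^2$. By the Fubini theorem,
$$F(x):=\int_0^x\cH(t)\,dt=\cM(x)+x\cH(x),\qquad
\cV(x)=\frac2{x^2}\int_0^xt\,\cH(t)\,dt.\eqno(3.1)$$
Also $\cH(x)\le\cV(x)\le F(x)/x$. We first check that (i) is equivalent to
$$\cM(x)=O(x\cV(x)),\qquad x\to0.\eqno(3.2)$$
Clearly (i) implies (3.2). Assume (3.2), and put $F_1(x)=\int_0^x\cV(t)\,dt$. By (3.1), $F_1=2F-x\cV$, so $F\le F_1\le2F$. Hence $F_1\le Cx\cV=CxF_1'$ on some interval $(0,x_0]$. Integrating, we find $\gamma>0$ such that
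$$F(\theta x)\le2\theta^\gamma F(x),\qquad0<\theta\le1,\quad x\le x_0.\eqno(3.3)$$
Choose $\theta$ with $2\theta^\gamma=1/2$. For $x\le\theta x_0$ we obtain
$$F(x)\le F(x/\theta)-F(x)\le x\cH(x)/\theta,$$
which proves (i).

Note that $\cM(2x)-\cM(x)\le x\cN(x)\le2x\cV(x)$. Thus (1.2) implies (3.2), and hence (i), as stated in Remark 1.\medskip

(i)$\Leftrightarrow$(ii). At $r=\Lambda'(u)$ we have $I'(r)=-u$, and $ur=\sum\frac{u\lambda_n}{1+2u\lambda_n}\asymp u\cM(1/u)$. By (2.3),
$$\frac{r|I'(r)|}{I(r)}\asymp\frac{\cM(x)}{x\cV(x)},\qquad x=\frac1u.$$
If the left side is bounded near zero, integration gives $I(r/2)=O(I(r))$. The converse holds since $I(r/2)\ge r|I'(r)|/2$ by convexity. It remains to recall that $\phi\sim I$.\medskip

(i)$\Rightarrow$(iii). Under (i) we have $\cH\asymp\cV\asymp F/x$ near zero. If $\wt\cH\sim\cH$, then (3.1) gives $\wt\cV\sim\cV$ and
$$\wt\cM-\cM=(\wt F-F)-x(\wt\cH-\cH)=o(x\cV).$$
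So (1.1) holds by Theorem 1. Conversely, let (1.1) hold. Theorem 1 and Lemma 1 give $\wt\cV\sim\cV$ and $\ln_+\in\cZ$. Therefore $\wt\cH-\cH=o(\cV)=o(\cH)$.\medskip

(iii)$\Rightarrow$(iv). Since $\cH(x)\to\infty$ as $x\to0$, the relation $\wt\cN\sim\cN$ implies $\wt\cH\sim\cH$.\medskip

(i)$\Rightarrow$(v). Let $\wt\lambda_n\sim\lambda_n$. The numbers $\ln_+(\wt\lambda_n/x)$ and $\ln_+(\lambda_n/x)$ differ by at most $|\ln(\wt\lambda_n/\lambda_n)|$. For large $n$ both vanish unless $\lambda_n>x/2$. Hence $\wt\cH(x)-\cH(x)=o(\cN(x/2))$. But $\cN(x/2)\le2\cM(x)/x=O(\cH(x))$, and (iii) applies.\medskip

It remains to prove the last claim, which also shows that each of (iv) and (v) implies (i). Suppose that (i) fails. Then so does (3.2). Since
$$\sum_{\lambda_n\le x}\lambda_n=\cM(x)-x\cN(x)\ge\cM(x)-2x\cV(x),$$
we can choose successively $x_2>x_3>\dots$, tending to zero, so that $\cV(x_j)\ge1$ and
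$$\sum_{n\in B_j}\lambda_n\ge j^3x_j\cV(x_j),\qquad B_j:=\{n:\ x_{j+1}<\lambda_n\le x_j\}.$$
In the integer interval $B_j$ mark the elements in positions $j,2j,3j,\dots$. Put $\wt\lambda_n=(1-1/j)\lambda_n$ for marked $n\in B_j$, and $\wt\lambda_n=\lambda_n$ for all unmarked $n$.

Clearly $\wt\lambda_n\sim\lambda_n$. This relation persists after non-increasing rearrangement, because the $n$-th rearranged term lies between $\min_{k\le n}\wt\lambda_k$ and $\lambda_n$. Nothing else below depends on the order of terms. The marked indices have density zero, and $\cN(x)-\wt\cN(x)$ lies between zero and the number of marked $n\le\cN(x)$. Thus $\wt\cN\sim\cN$.

By monotonicity, the sum of $\lambda_n$ over $B_j$ is at most $jx_j$ plus $j$ times the sum over the marked $n\in B_j$. Consequently,
$$\sum_{n\in B_j}(\lambda_n-\wt\lambda_n)\ge\frac{j^3x_j\cV(x_j)-jx_j}{j^2}\ge(j-1)x_j\cV(x_j).$$
The derivative of $\frac12\ln(1+2t)$ is at least $1/3$ on $[0,1]$, and $\wt\lambda_n\le\lambda_n$ for all $n$. So, with $c>0$ independent of $j$,
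$$-\Delta(1/x_j)\ge\frac{j-1}3\,\cV(x_j)\ge\frac{j-1}3\,\wt\cV(x_j)\ge c(j-1)\wt K(1/x_j).$$
At the points $r_j=\wt\Lambda'(1/x_j)\to0$, (2.5) gives $I(r_j)\ge c(j-1)\wt I(r_j)$. By Lemma 2, $\wt\phi(r_j)/\phi(r_j)\to0$.\hfill$\square$

\section{Proof of Theorem 3}

For a general norm the Laplace transform does not factorize, and we use majorization instead. Write $\cH_\mu$ and $\Phi_\mu$ for the functions built from a positive sequence $\mu$ tending to zero. They do not depend on the order of its terms. Recall that $\|a\|_*$ is non-decreasing in each $|a_n|$, and $\sup|a_n|\le\|a\|_*\le\sum|a_n|$.

The following lemma adapts the first proof of Theorem 1 in Yu \cite{Yu}, which concerns finite sums. The convexity statement is known, cf. \cite{CFM}. We use Pr\'ekopa's theorem \cite{Pr}: marginals of log-concave functions are log-concave.\medskip

{\bf Lemma 3}. {\it The function $y\mapsto\Phi_\mu(e^y)$ is convex. If $\cH_\mu\le\cH_\nu$ on $(0,\infty)$, then $\Phi_\mu\le\Phi_\nu$.}\medskip

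{\bf Proof}. For $a\in\mathbb R^k$ put
$$\Psi(a)=-\ln\bP\big\{\|(e^{a_n}|\xi_n|^p)_{n\le k}\|_*\le1\big\}.$$
The density of $\ln|\xi_1|^p$ is proportional to $\exp(y/p-\frac12e^{2y/p})$, so it is log-concave. The set $\{(a,y):\|(e^{a_n+y_n})_{n\le k}\|_*\le1\}$ is convex. By Pr\'ekopa's theorem, $\Psi$ is convex. It is also symmetric and non-decreasing in each variable. Since $\Phi_\mu(r)$ is the limit of $\Psi\big((\ln(\mu_n/r))_{n\le k}\big)$ as $k\to\infty$, the first claim follows.

Arrange $\mu$ and $\nu$ in non-increasing order. For every $j$,
$$\sum_{n\le j}\ln\frac{\mu_n}{\nu_j}\le\cH_\mu(\nu_j)\le\cH_\nu(\nu_j)=\sum_{n\le j}\ln\frac{\nu_n}{\nu_j}.$$
Thus $a=(\ln(\mu_n/r))_{n\le k}$ is weakly majorized by $b=(\ln(\nu_n/r))_{n\le k}$. Equivalently, $a$ is coordinatewise at most some convex combination of permutations of $b$, see \cite{MO}. Hence $\Psi(a)\le\Psi(b)$, and we let $k\to\infty$.\hfill$\square$\medskip

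Suppose now that $\cH_\mu\le\cH_{\nu^1}+\dots+\cH_{\nu^k}$ only on some interval $(0,x_0]$. We claim that
$$\Phi_\mu(r_0+r_1+\dots+r_k)\le\sum_{i=1}^k\Phi_{\nu^i}(r_i)+C\ln\frac1{r_0}\eqno(4.1)$$
for all positive $r_0,\dots,r_k$ with $r_0\le1/2$. Indeed, take $\beta$ with $\ln(\beta/\max\mu_n)\ge\cH_\mu(x_0)$. Let $\nu$ be the union, with multiplicities, of $\nu^1,\dots,\nu^k$ and the single term $\beta$. Then $\cH_\mu\le\cH_\nu$ everywhere, so $\Phi_\mu\le\Phi_\nu$. The triangle inequality and independence give (4.1), its last term being a bound for $-\ln\bP\{\beta|\xi_1|^p\le r_0\}$.

Further, for each $k$,
$$\Phi(r)\ge-\sum_{n\le k}\ln\bP\{\lambda_n|\xi_n|^p\le r\}\sim\frac kp\ln\frac1r.$$
Hence $\ln(1/r)=o(\Phi(r))$ as $r\to0$.\medskip

{\bf 1}. Fix $k\in\mathbb N$ and $\delta\in(0,1/4)$. The sequence $\nu=(\lambda_{kn})_{n\ge1}$ has counting function $\lfloor\cN/k\rfloor$. Therefore $k\cH_\nu\le\cH$ everywhere, and $k\cH_\nu\sim\cH$ at zero. Apply Lemma 3 to the union of $k$ copies of $\nu$. The norm of the corresponding random sequence is at least the norm of each of its $k$ independent parts. This gives $k\Phi_\nu\le\Phi$.

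Since $\wt\cH\sim\cH$, near zero we have $\wt\cH\le\cH+\cH_\nu$ and $\cH\le\wt\cH+\cH_\nu$. By (4.1), as $r\to0$,
\begin{align*}
\wt\Phi(r)&\le\Phi((1-2\delta)r)+k^{-1}\Phi(\delta r)+o(\Phi(r)),\\
\Phi((1+2\delta)r)&\le\wt\Phi(r)+k^{-1}\Phi(\delta r)+o(\Phi(r)).
\end{align*}
The doubling assumption gives $\Phi(\delta r)\le C_\delta\Phi(r)$ for small $r$. Together with the convexity from Lemma 3, it also gives
$$\Phi(2^{-\theta}r)\le(1-\theta)\Phi(r)+\theta\Phi(r/2)\le(1+C\theta)\Phi(r),\qquad0\le\theta\le1.$$
So $\Phi((1\pm2\delta)r)=(1+O(\delta))\Phi(r)$ uniformly in small $r$. We conclude that
$$\limsup_{r\to0}\Big|\frac{\wt\Phi(r)}{\Phi(r)}-1\Big|\le C\delta+\frac{C_\delta}k.$$
Let $k\to\infty$ and then $\delta\to0$.\medskip

{\bf 2}. The function $\Phi$ is finite, because $\|\cdot\|_*$ is dominated by the $\ell_1$-norm, to which Lemma 2 applies. By (3.3) and (i), for small $x$ and all $\theta\in(0,1]$,
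$$\theta\cH(\theta x)\le F(\theta x)/x\le C\theta^\gamma\cH(x).$$
Take $\theta=1/(4k)$ with $k\in\mathbb N$ so large that $C\theta^\gamma\le1/4$. Then $\cH(x/(4k))\le k\cH(x)$ near zero. The left side is $\cH_\mu(x)$ for $\mu=(4k\lambda_n)$. Now (4.1), with $r_0=kr$ and $r_1=\dots=r_k=r$, yields
$$\Phi(r/2)=\Phi_\mu(2kr)\le k\Phi(r)+O(\ln(1/r))=O(\Phi(r)),$$
as required.\hfill$\square$

\section{Examples}

We first show that both hypotheses of Proposition 1 have been strictly weakened. Let $(\lambda_n)$ take the value $e^{-k^2}$ exactly $k!$ times, $k\in\mathbb N$. For $x=e^{-k^2-y}$ with $k\ge2$ and $0\le y<2k+1$,
\begin{gather*}
\cH(x)\ge k!\,y+(k-1)!\,(2k-1)\ge k!\,(1+y),\\
\cM(x)/x\le2\,k!+2(k+1)!\,e^{y-2k-1}\le k!\,(3+y).
\end{gather*}
The last step uses the monotonicity of $e^y/(1+y)$. Thus (i) holds. On the other hand, at $x=e^{-k^2}$ we have $\cN(x)\le2(k-1)!$ and $\cM(x)\ge k!\,x$. So $\cM(2x)/\cM(x)\le1+2/k$, and (1.2) fails.

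Next, multiply the $k$-th group of terms by $1+1/k$ to obtain $(\wt\lambda_n)$. By Theorem 2, (1.1) holds and $\wt\cH\sim\cH$. However, $\wt\cN/\cN\ge k/2$ at $x=e^{-k^2}$.\medskip

{\bf Remark 3}. The relation (1.4) for a single admissible law need not imply (1.3). Take $\eta=\xi_1^2+\frac14(\xi_2^2+\xi_3^2)$ and, with a small $\delta>0$,
$$\cN(x)\sim x^{-1/2},\qquad\wt\cN(x)\sim x^{-1/2}\big(1+\delta\cos(\pi\log_4x)\big).$$
The two series in (1.4) are Gaussian quadratic forms. Their counting functions $\cN(x)+2\cN(4x)$ and $\wt\cN(x)+2\wt\cN(4x)$ are both equivalent to $2x^{-1/2}$, so (1.4) holds. But $\wt\cH\not\sim\cH$, so (1.1) and (1.3) fail.\medskip

The basic case where (i) fails is that of $\cN$ regularly varying with index $-1$. It was observed in \cite[Proposition 4.4]{KNN} that here the one-term spectral asymptotics is insufficient. For smooth log-convex model sequences the probabilities can be computed by the method of \cite{DLL}. The next theorem states exactly what has to be known about a general sequence.\medskip

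{\bf Theorem 4}. {\it Let $\psi\ge0$ be non-increasing and integrable on $(0,\infty)$, and regularly varying at zero with index $-1$. Put $\cM_0(x)=\int_0^x\psi(t)\,dt$, and for small $r$ define $y(r)$ by $\cM_0(y(r))=r$. Then
$$\phi(r)\sim\frac{\psi(y(r))}{2e},\qquad r\to0,\eqno(5.1)$$
if and only if}
$$\cM(x)=\cM_0(x)+o(x\psi(x)),\qquad x\to0.\eqno(5.2)$$

{\bf Proof}. We use the uniform convergence theorem and Potter's bounds \cite[\S1.5]{BGT}. The former gives, for each $c>0$,
$$\cM_0(cx)-\cM_0(x)=(\ln c+o(1))\,x\psi(x).\eqno(5.3)$$

Assume (5.2). Then (5.3) holds with $\cM$ in place of $\cM_0$. For $c>1$, concavity gives
$$\frac{\cM(cx)-\cM(x)}{c-1}\le x\cN(x)\le\frac{\cM(x)-\cM(x/c)}{1-1/c}.$$
Letting $x\to0$ and then $c\to1$, we get $\cN\sim\psi$. Since $\cN$ vanishes for large arguments, Potter's bounds give $\cN(xt)/\cN(x)\le C\max\{t^{-3/2},t^{-1/2}\}$ for all $t>0$ and small $x$. Take $\eta=\xi_1^2$ and $u=1/(2x)$. By dominated convergence,
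\begin{align*}
K(u)&=\frac12\int_0^\infty\frac{\cN(xt)\,t\,dt}{(1+t)^2}\sim\frac{\psi(x)}2,\\
\Lambda'(u)-\cM(x)&=x\int_0^\infty\cN(xt)\Big(\frac1{(1+t)^2}-{\bf1}_{t<1}\Big)dt\\
&\sim x\psi(x)\int_0^\infty\Big(\frac1{(1+t)^2}-{\bf1}_{t<1}\Big)\frac{dt}t=-x\psi(x).
\end{align*}
Thus $r=\Lambda'(u)$ equals $\cM_0(x)-(1+o(1))x\psi(x)$, and (5.3) shows that $y(r)\sim x/e$. By Lemma 2, $\phi(r)\sim K(u)\sim\psi(x)/2\sim\psi(y(r))/(2e)$.

Conversely, assume (5.1). Let $(\wt\lambda_n)$ have counting function $\lfloor\psi\rfloor$ a.e. Then $|\wt\cM-\cM_0|\le x$, so the first part applies to this sequence. It gives $\wt\phi\sim\phi$ and, by (2.3), $\wt\cV\asymp\psi$ near zero. By Theorem 1, $\cM-\wt\cM=o(x\psi)$, and (5.2) follows.\hfill$\square$\medskip

Since $\cM(x)=\sum\min\{\lambda_n,x\}$ is the trace of a concave function of the covariance operator, (5.2) can be checked without locating individual eigenvalues.\medskip

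{\bf Corollary}. {\it Let $X$ be a measurable centered stationary Gaussian process on $[0,1]$ with covariance $\frac1{2\pi}\int_{\mathbb R}e^{i\omega(s-t)}f(\omega)\,d\omega$. Suppose that $f$ is even, continuous, integrable, strictly decreasing on $[0,\infty)$, and regularly varying at infinity with index $-1$. Then, as $\ep\to0$,}
$$\ln\bP\{\|X\|_{L_2(0,1)}\le\ep\}\sim-\frac{R(\ep)}{2\pi},\qquad\mbox{where}\quad
\frac1\pi\int_{R(\ep)}^\infty f(\omega)\,d\omega=\ep^2.$$

{\bf Proof}. For $x<f(0)$ put $\psi(x)=R/\pi$, where $R>0$ solves $f(R)=x$. Put $\psi(x)=0$ otherwise. This function satisfies the assumptions of Theorem 4, and
$$\cM_0(x)=\frac1{2\pi}\int_{\mathbb R}\min\{f,x\}\,d\omega=x\psi(x)+\frac1\pi\int_R^\infty f\,d\omega.\eqno(5.4)$$
Write $\widehat h(\omega)=\int_0^1h(t)e^{-i\omega t}dt$. The covariance operator $T$ satisfies $(Th,h)=\frac1{2\pi}\int f|\widehat h|^2d\omega$, so it is injective. By the Parseval identity, $\sum_n|\widehat h_n(\omega)|^2=1$ for any orthonormal basis $(h_n)$ of $L_2(0,1)$.

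The lower bound for $\cM$ is Berezin's classical argument. Take the eigenbasis of $T$ and apply Jensen's inequality with the probability densities $|\widehat h_n|^2/(2\pi)$:
$$\cM(x)=\sum_n\min\{\lambda_n,x\}\ge\sum_n\frac1{2\pi}\int_{\mathbb R}\min\{f,x\}\,|\widehat h_n|^2d\omega=\cM_0(x).$$

For the upper bound take $h_k(t)=e^{2\pi ikt}$, $k\in\mathbb Z$, and $N=\lfloor R/(2\pi)\rfloor$. By the variational principle, $\sum_{n\le2N+1}\lambda_n\ge\sum_{|k|\le N}(Th_k,h_k)$. Therefore
$$\cM(x)\le(2N+1)x+\sum_{n>2N+1}\lambda_n\le(2N+1)x+\frac1{2\pi}\int_{\mathbb R}f\rho\,d\omega,$$
where $\rho=\sum_{|k|>N}|\widehat h_k|^2$. The functions $|\widehat h_k(\omega)|^2$ sum to one and do not exceed $4(\omega-2\pi k)^{-2}$. Hence
$$\big|\rho(\omega)-{\bf1}_{|\omega|>R}\big|\le\frac C{1+\big||\omega|-R\big|}.$$
Treating the regions $|\omega-R|\ge R/2$ and $|\omega-R|<R/2$ separately, we get
$$\cM(x)-\cM_0(x)\le x+C\int_0^\infty\frac{f(\omega)\,d\omega}{1+|\omega-R|}=O\Big(\frac1R+f(R)\ln R\Big).$$
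This is $o(Rf(R))=o(x\psi(x))$, since $Rf(R)$ is slowly varying. So (5.2) holds.

Finally, for $x=f(R(\ep))$, (5.4) reads $\ep^2=\cM_0(x)-x\psi(x)$. By (5.3), $y(\ep^2)\sim x/e$. Then (5.1) gives $\phi(\ep^2)\sim\psi(x)/2=R(\ep)/(2\pi)$.\hfill$\square$\medskip

For instance, if such a density equals $1/(|\omega|\ln^\sigma|\omega|)$ for large $|\omega|$, with $\sigma>1$, then
$$\ln\bP\{\|X\|_{L_2(0,1)}\le\ep\}\sim-\frac1{2\pi}\exp\Big(\big(\pi(\sigma-1)\ep^2\big)^{-\frac1{\sigma-1}}\Big),\qquad\ep\to0.$$

\end{document}
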